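\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\hpb}{h_{\mathrm{PB}}}
\newcommand{\Spb}{\mathcal{S}_{\mathrm{PB}}}
\newcommand{\Kin}{\mathcal{K}_{\mathrm{in}}}
\newcommand{\Kout}{\mathcal{K}_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\aff}{aff}

\title{\LARGE \bf
The Price of Removing the Prediction Horizon:\\ Size Lower Bounds for Permissive Safety Filters
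}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A predictive safety filter enlarges a simple terminal safe set by planning $N$ steps ahead. Learned barrier functions aim to keep this enlargement at an online cost that does not grow with $N$. We prove lower bounds on this cost for stable linear plants. Consider a single-input bank of oscillators with $n$ states, random frequencies and damping of order $(\ln N)/N$, where $N$ is large and $\ln^6N\le n\le N^{1/6}$. With $O(nN)$ constraints, prediction enlarges the volume radius of the terminal ball by a factor $\Omega(\sqrt{n/\ln N})$. We show that, with high probability, no safe set described by at most $N/n^6$ convex constraints, each on at most three affine expressions, enlarges it by more than $O(\ln^{5/2}N)$. Auxiliary variables and linear equations are free, so the bound covers linear, quadratic and second-order cone programs and input-convex networks of any depth. For a larger plant with one-sided actuators, it extends to such convex filters with arbitrary memory. For arbitrary finite-precision networks, we obtain worst-case bounds under standard complexity assumptions.
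\end{abstract}

\section{INTRODUCTION}
A safety filter sits between an untrusted controller and a plant, and overrides inputs that would lead to a constraint violation. To be useful it has to be permissive, meaning that its safe set is large, and cheap, meaning that its online problem is small. Predictive safety filters \cite{wabersich18} and predictive control barrier functions (PCBFs) \cite{wabersich23} obtain permissiveness by planning $N$ steps into a small terminal set. They pay with an online problem whose size is proportional to $N$.

Didier, Jacobs, Sieber, Wabersich and Zeilinger \cite{didier22} proposed to learn the PCBF offline and to use the resulting neural network in a one-step filter; see also \cite{didier24}. The horizon then no longer appears in the online problem, and convergence to a neighborhood of the safe set is retained if the uniform approximation error is small. Universal approximation supplies such a network but says nothing about its size. This leaves open whether the horizon has been removed or only moved into the network. One can ask the same of any substitute for prediction: how much of the predictive safe set can a filter keep if its size is much less than $N$?

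\textit{Contributions:}
We show that a small convex filter may keep almost none of the benefit of prediction. Size is the number of convex constraints, each acting on at most three affine expressions. Sets are compared by their volume radius, the radius of a ball of equal volume.

1) Theorem~\ref{thm:main} concerns a single-input plant with $n/2$ modes, random frequencies and damping of order $(\ln N)/N$, for large $N$ and $\ln^6N\le n\le N^{1/6}$. With high probability, the following holds.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
\textit{Safe set} & \textit{Size} & \textit{Volume radius}\\
\hline
terminal ball & $n$ & $1/2$\\
any safe set & $\le N/n^6$ & $O(\ln^{5/2}N)$\\
PCBF safe set & $\le N(n+3)$ & $\Omega(\sqrt{n/\ln N})$\\
\hline
\end{tabular}
\end{center}
Up to logarithmic factors in the radius and powers of $n$ in the size, there is thus no intermediate option between the terminal set and full prediction. No complexity assumption is used.

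2) For a polynomially larger plant with one-sided actuators, the same gap appears in the set of inputs that the filter passes at rest (Theorem~\ref{thm:memory}). Memory and warm starts therefore do not help a convex filter on this plant.

3) For arbitrary Boolean circuits, and hence for non-convex networks in finite precision, we prove two conditional worst-case bounds (Theorem~\ref{thm:circuit}). Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, size polynomial in $n$ and $\ln N$ does not suffice to retain the PCBF safe set shrunk by $n^{1/2-\epsilon}$. Under the non-uniform strong exponential time hypothesis, size $O(N^{1-\delta})$ does not suffice to retain it up to any constant factor, even when $n=N^{o(1)}$.

\textit{Related Work:}
Sufficient network sizes for approximate model predictive control are derived in \cite{li26}; they are exponential in the state dimension. Structured descriptions of control invariant sets are developed, e.g., in \cite{anevlavis21,legat20}. On the negative side, verifying control invariance of a polytope given by inequalities is coNP-complete \cite{villanueva26}, and the transient peak of a stable matrix is NP-hard to approximate within $n^{1/2-\epsilon}$ \cite{lizhou27}. These results concern offline computation with the plant as input. We allow unlimited offline computation and bound the size of its product. We are not aware of an earlier lower bound on that size which is nearly linear in the horizon.

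Our approach is that of extension complexity \cite{yannakakis91,gouveia13}, whose connection to input-convex networks \cite{amos17} is developed in \cite{hertrich24}. Lower bounds for approximate linear formulations of other sets appear in \cite{braverman13,litvak14,fawzi18}. Polytopes of small dimension whose exact extension complexity is close to their number of facets are constructed in \cite{kwan20,balla23}; Remark~\ref{rem:xc} compares the bounds. Our central estimate bounds the Gaussian width of every small convex program inside a given polytope. It is related in spirit to communication lower bounds for estimating correlations \cite{hadar19}, and it uses the restricted isometry property of random Fourier matrices \cite{rudelson08,foucart13}. The conditional results rest on \cite{austrin21,impagliazzo01}. They adapt standard gap amplification by products and sampling, the Chebyshev approximation of conjunctions \cite{nisan94}, and ideas from the hardness of maximum inner product search \cite{abboud17,chen18}.

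\section{PRELIMINARIES}
We consider linear systems
\begin{equation}\label{eq:sys}
x^+=Ax+Bu,\qquad x\in\X\subset\R^n,\quad u\in\U\subset\R^m,
\end{equation}
where $\X=\{x\mid Hx\le\mathbf 1\}$ is a polytope and $\U$ is a box. The norm $\|\cdot\|$ is Euclidean.

\begin{definition}[Safe set]
A set $\Ss\subseteq\X$ is safe if every $x\in\Ss$ admits a $u\in\U$ with $Ax+Bu\in\Ss$.
\end{definition}

Fix tightenings $0=\Delta_0<\dots<\Delta_{N-1}\le1/2$ and a weight $\alpha_f>0$. The PCBF of \cite{wabersich23} is
\begin{align*}
\hpb(x):=\min_{u_i\in\U,\ \xi_i\ge0}\ &\alpha_f\xi_N+\sum_{i=0}^{N-1}\|\xi_i\|\\
\text{s.t. }&x_0=x,\quad x_{i+1}=Ax_i+Bu_i,\\
&Hx_i\le(1-\Delta_i)\mathbf 1+\xi_i\quad(i<N),\\
&h_f(x_N)\le\xi_N,
\end{align*}
and its safe set is $\Spb:=\{x\mid\hpb(x)=0\}$. We take $h_f(x)=\|x\|^2-1/4$. All plants below satisfy $\|A\|<1$ and $0\in\U$, and $\X$ contains the unit ball. Hence $h_f$ is a valid terminal barrier function, and $\Spb$ is safe by the usual shifting argument.

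Our bounds need much less than safety. Let $\V$ be the set of states $x_0$ from which some inputs in $\U$ achieve $x_i\in2\X$ for $i=0,\dots,N-1$. Then $\V$ contains every safe set, and it contains $\{x\mid\hpb(x)\le1\}$.

\begin{definition}[Size]\label{def:size}
A convex program of size $r\ge1$ is a description
\begin{equation}\label{eq:program}
\{x\mid\exists y:\ (x,y)\in\Lambda,\ G_j(x,y)\in\mathcal C_j,\ j=1,\dots,r\},
\end{equation}
where $y$ has any finite dimension, $\Lambda$ is an affine subspace, the maps $G_j$ are affine, and the sets $\mathcal C_j\subseteq\R^3$ are convex. A set has size at most $r$ if it is a finite union of sets \eqref{eq:program} whose sizes add up to at most $r$.
\end{definition}

Coefficients are arbitrary reals, and linear images do not increase the size. A linear inequality or an exponential cone counts once. A second-order cone or convex quadratic constraint in $d$ variables splits into $O(d)$ constraints of this form. Unions account for filters that switch within a library of safe sets.

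An input-convex network \cite{amos17} computes neurons $z_j=\sigma_j(\ell_j(x)+\sum_{i<j}W_{ji}z_i)$ and outputs $\ell(x)+\sum_jW_jz_j$. Here $\ell_j,\ell$ are affine, the weights $W$ are nonnegative, and each $\sigma_j$ is convex and nondecreasing, e.g., ReLU or softplus. Relaxing each equation to $z_j\ge\sigma_j(\cdot)$ shows that the sublevel sets of a network with $r$ neurons have size at most $r+1$.

For a bounded nonempty $\Ss\subset\R^p$, let $\vrad(\Ss)$ be the radius of the ball with the same volume as the convex hull of $\Ss$. Let $\gw(\Ss):=\E\sup_{x\in\Ss}\ip gx$, where $g$ is standard Gaussian in $\R^p$. Urysohn's inequality \cite{artstein15} and $\E\|g\|\ge\sqrt p/2$ give
\begin{equation}\label{eq:urysohn}
\vrad(\Ss)\le\gw(\Ss)/\E\|g\|\le2\gw(\Ss)/\sqrt p.
\end{equation}
Throughout, $N$ exceeds a sufficiently large absolute constant.

\section{LOWER BOUND FOR CONVEX FILTERS}\label{sec:convex}
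In this section, we first describe plants whose safe sets are confined to an intersection of many slabs. We then show that every set of small size inside such an intersection has small Gaussian width, provided that the slab normals are well spread. Finally, we verify this property for random modal frequencies.

\subsection{Lightly damped plants}
A \emph{generator} is a triple $(R,c,N)$, where $R\in\R^{p\times p}$ is orthogonal, $c$ is a unit vector and $2\le p\le N^{1/6}$. Put
\[
T:=\lfloor N/\ln N\rfloor,\qquad\rho:=1-1/T,\qquad v_k:=(R^k)^\top c .
\]
Note that $\rho^N\le1/N$, and that $\rho^k\ge1/e$ for $k<T$. Define
\begin{align*}
\Kin&:=\{w\mid\|w\|\le p/2,\ |\ip{v_k}w|\le1/2,\ 0\le k<N\},\\
\Kout&:=\{w\mid|\ip{v_k}w|\le11,\ 0\le k<T\}.
\end{align*}
The plant $\mathcal P_1$ has $n=p$ states and is given by
\begin{gather*}
A=\rho R,\qquad B=\gamma c,\qquad\U=[-1,1],\\
\X=\{x\mid|c^\top x|\le1,\ \|x\|_\infty\le p\}.
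\end{gather*}
The gain $\gamma>0$ is chosen such that $\sum_{k\ge0}|c^\top A^kB|=2$. In particular, unfiltered inputs can violate the output constraint starting from rest.

\begin{proposition}\label{prop:sandwich}
For $\mathcal P_1$, it holds that $\Kin\subseteq\Spb\subseteq\V\subseteq\Kout$. Moreover, $\vrad(\Kin)\ge\frac1{15}\sqrt{p/\ln N}$.
\end{proposition}
\begin{proof}
From $x\in\Kin$, zero inputs give $x_k\in\X/2$ for $k<N$ and $\|x_N\|\le p/(2N)\le1/2$. Thus $x\in\Spb$. For $x\in\V$, the inputs change $c^\top x_k$ by at most $2$, so $\rho^k|\ip{v_k}x|\le4$. For $k<T$ this gives $|\ip{v_k}x|\le4e<11$.

Let $L=3\sqrt{\ln N}$. By the Gaussian tail bound and Markov's inequality, $g/(2L)$ lies outside $\Kin$ with probability at most $2Ne^{-L^2/2}+1/(pL^2)\le1/2$. Its density is at most $(2L)^p(2\pi)^{-p/2}$, and the unit ball has volume at most $(2\pi e/p)^{p/2}$. Hence $\vrad(\Kin)\ge2^{-1/p}\sqrt{p/e}/(2L)$, which implies the claim.
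\end{proof}

\subsection{The width of small convex programs}
We need the following form of the factorization principle of \cite{yannakakis91,gouveia13}. We include a proof because Definition~\ref{def:size} assumes neither closedness nor strict feasibility.

\begin{proposition}\label{prop:factor}
Let $\Ss$ have size at most $r$, and let the affine functions $\ell_k$ be nonnegative on $\Ss$. Then there are $a_{j,k}\in\R^4$ and maps $b_j:\Ss\to\R^4$ such that
\[
\ell_k(x)=\sum_{j=1}^r\ip{a_{j,k}}{b_j(x)}\qquad\forall k,\ \forall x\in\Ss,
\]
and every term of the sum is nonnegative.
\end{proposition}
\begin{proof}
For a union, assign each $x$ to one member containing it, and set $b_j(x)=0$ for the constraints of the other members. It therefore suffices to treat one program \eqref{eq:program} with a nonempty set $\mathcal F$ of feasible pairs $\omega=(x,y)$.

Replace $\Lambda$ by $\aff\mathcal F$ and $\mathcal C_j$ by $G_j(\mathcal F)$, which leaves $\mathcal F$ unchanged. Write $G=(G_1,\dots,G_r)$ and $\mathcal C=\prod_j\mathcal C_j$. Then $G(\Lambda)\subseteq\aff\mathcal C$. Each $G_j$ maps the relative interior of $\mathcal F$ onto that of $\mathcal C_j$, so some $G(\omega^\circ)$ with $\omega^\circ\in\mathcal F$ lies in the relative interior of $\mathcal C$.

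Fix $k$ and regard $\ell_k$ as a function of $\omega$. The convex sets
\[
\{(G(\omega),\tau)\mid\omega\in\Lambda,\ \tau>\ell_k(\omega)\}\quad\text{and}\quad\mathcal C\times(-\infty,0]
\]
are disjoint. Hence some nonconstant affine function $\phi(z)+\lambda\tau$ on $\aff\mathcal C\times\R$ is nonnegative on the first and nonpositive on the second. Necessarily $\lambda\ge0$, and $\phi\le0$ on $\mathcal C$. If $\lambda=0$, then $\phi$ attains its maximum over $\mathcal C$ at $G(\omega^\circ)$ and is constant, a contradiction. We may thus take $\lambda=1$.

The affine function $\phi\circ G+\ell_k$ is nonnegative on the affine space $\Lambda$, so it equals a constant $\kappa\ge0$. Therefore $\ell_k=(\kappa-\phi)\circ G$, and $\kappa-\phi\ge0$ on $\mathcal C$. Write $\kappa-\phi$ as a sum of affine functions $\phi_j$ of the individual blocks. Their infima over the sets $\mathcal C_j$ have a nonnegative sum, so after shifting constants between them, $\phi_j\ge0$ on $\mathcal C_j$. Let $a_{j,k}$ collect the coefficients of $\phi_j$. Let $b_j(x)=(1,G_j(x,y_x))$, where $y_x$ is a fixed feasible choice for $x$.
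\end{proof}

The next estimate is the core of the paper. A small program splits the slack $1+\ip{v_k}x$ into few nonnegative pieces that are nearly of rank one. A typical piece must then be shared by many time steps $k$, and the corresponding normals $v_k$ nearly cancel.

\begin{proposition}\label{prop:width}
Let $v_0,\dots,v_{T-1}\in\R^p$ be unit vectors, and let $1\le s\le p$ be an integer. Assume that
\begin{enumerate}
\item[(A1)] $\|\sum_k\lambda_kv_k\|^2\le2\|\lambda\|^2$ whenever $\lambda\in\R^T$ has at most $s$ nonzero entries,
\item[(A2)] $\Gamma:=\frac1T\sum_kv_kv_k^\top\succeq\frac1{2p}I$.
\end{enumerate}
If a nonempty set $\Ss\subseteq\{x\mid|\ip{v_k}x|\le1\ \forall k\}$ has size at most $r\le T/(3p)^5$, then
\[
\gw(\Ss)\le24\,p\sqrt{(\ln T)/s}.
\]
\end{proposition}
\begin{proof}
By monotone convergence, it suffices to bound $\gw(\Ss_0)$ for a finite nonempty $\Ss_0\subseteq\Ss$. Let $k$ be uniform on $\{0,\dots,T-1\}$ and independent of $g$. Let $x(g)$ maximize $\ip{\Gamma g}x$ over $\Ss_0$, with ties broken in a fixed order, and put
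\[
M(k,g):=1+\ip{v_k}{x(g)}\in[0,2].
\]

\emph{Step 1: width as a correlation.} By (A2), $\Gamma g$ is distributed as $g/(2p)$ plus an independent centered Gaussian vector. Jensen's inequality gives
\begin{equation}\label{eq:corr}
\E[M\ip{v_k}g]=\E\ip{\Gamma g}{x(g)}\ge\gw(\Ss_0)/(2p).
\end{equation}

\emph{Step 2: pieces that are nearly of rank one.} Proposition~\ref{prop:factor} gives $M=\sum_j\ip{a_{j,k}}{b_j(g)}$ with nonnegative terms, where $b_j(g)$ abbreviates $b_j(x(g))$. Define the seminorm $|b|_j:=\E_k|\ip{a_{j,k}}b|$ on $\R^4$. If $|b_j(g)|_j=0$, the $j$-th term vanishes for all $k$. Otherwise, put $e_j(g):=b_j(g)/|b_j(g)|_j$.

By volume comparison in the quotient by the kernel of $|\cdot|_j$, a maximal $1/p$-separated subset of the unit sphere has at most $(1+2p)^4\le(3p)^4$ points. The sphere therefore splits into at most $(3p)^4$ classes of diameter at most $2/p$. Split the $j$-th term according to the class of $e_j(g)$, and discard pieces that vanish almost surely. We obtain
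\[
M=\sum_{i=1}^QM_i,\qquad M_i\ge0,\qquad Q\le r(3p)^4\le T/s .
\]
Let $\mu_i:=\E M_i>0$ and
\[
\pi_i(k):=\frac{\E_gM_i(k,g)}{T\mu_i},\qquad\psi_i(g):=\frac{\E_kM_i(k,g)}{\mu_i}.
\]
Then $\pi_i$ is a probability vector, and $\psi_i$ is a density with respect to the Gaussian measure. From $M\le2$ we get
\begin{equation}\label{eq:marginals}
\mu_i\pi_i(k)\le2/T,\qquad\mu_i\psi_i(g)\le2,\qquad\textstyle\sum_i\mu_i\le2.
\end{equation}

Suppose that piece $i$ comes from term $j$. Then
\[
M_i=\mu_i\psi_i(g)\ip{a_{j,k}}{e_j(g)},\qquad T\pi_i(k)=\ip{a_{j,k}}{\bar e_i},
\]
where $\bar e_i:=\E[\psi_ie_j]$ is an average of vectors in a single class. Thus $|e_j(g)-\bar e_i|_j\le2/p$ whenever $\psi_i(g)>0$. The product $M_i':=\mu_iT\pi_i(k)\psi_i(g)$ consequently satisfies
\[
\E_k|M_i-M_i'|\le(2/p)\,\E_kM_i .
\]
We sum over $i$ and use $|\ip{v_k}g|\le\|g\|$ and $\E\|g\|\le\sqrt p$. This yields
\begin{equation}\label{eq:split}
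\E[M\ip{v_k}g]\le\sum_i\mu_i\ip{\bar v_i}{\bar g_i}+\frac4{\sqrt p},
\end{equation}
where $\bar v_i:=\sum_k\pi_i(k)v_k$ and $\bar g_i:=\E[\psi_i(g)g]$.

\emph{Step 3: the vectors $\bar v_i$ are short.} Sort the entries of $\pi_i$ in decreasing order and cut them into blocks of length $s$. The first block has norm at most $\|\pi_i\|$. Each later block has norm at most $s^{-1/2}$ times the sum of the preceding block. By (A1), $\|\bar v_i\|\le\sqrt2(\|\pi_i\|+s^{-1/2})$. Since $\|\pi_i\|^2\le\|\pi_i\|_\infty$, \eqref{eq:marginals} gives
\begin{equation}\label{eq:vbar}
\sum_i\mu_i\|\bar v_i\|^2\le\frac{8Q}T+\frac8s\le\frac{16}s .
\end{equation}

\emph{Step 4: the vectors $\bar g_i$ are short.} By Jensen's inequality and \eqref{eq:marginals},
\[
e^{\|\bar g_i\|^2}\le\E\big[\psi_i(g)e^{\ip{\bar g_i}g}\big]\le\frac2{\mu_i}e^{\|\bar g_i\|^2/2},
\]
so $\|\bar g_i\|^2\le2\ln(2/\mu_i)$. With $\mu:=\sum_i\mu_i\le2$ and $Q\le T$, concavity of the logarithm gives
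\begin{equation}\label{eq:gbar}
\sum_i\mu_i\|\bar g_i\|^2\le2\mu\ln(2T/\mu)\le4\ln T.
\end{equation}
The last step uses $T\ge3$, so that $\mu\ln(2T/\mu)$ increases on $(0,2]$.

Apply the Cauchy--Schwarz inequality in \eqref{eq:split} and insert \eqref{eq:corr}, \eqref{eq:vbar} and \eqref{eq:gbar}:
\[
\frac{\gw(\Ss_0)}{2p}\le8\sqrt{\frac{\ln T}s}+\frac4{\sqrt p}\le12\sqrt{\frac{\ln T}s}.
\]
This proves the claim.
\end{proof}

\subsection{Plants with random frequencies}
Let $p=2\nu$ and identify $\R^p$ with $\mathbb C^\nu$. The \emph{oscillator bank} with frequencies $\theta_1,\dots,\theta_\nu$ is the generator in which $R$ multiplies coordinate $j$ by $e^{2\pi\ii\theta_j}$ and $c=\nu^{-1/2}(1,\dots,1)\in\mathbb C^\nu$. Thus
\begin{equation}\label{eq:bank}
\ip{v_k}w=\nu^{-1/2}\operatorname{Re}\sum_{j=1}^\nu w_je^{2\pi\ii k\theta_j}.
\end{equation}
We call the bank \emph{random} if the $\theta_j$ are independent and uniform on $[0,1]$.

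We use the following consequence of \cite[Theorem~12.31]{foucart13}, which builds on \cite{rudelson08}. There is an absolute constant $C_0\ge1$ such that, if $\nu\ge C_0s\ln^4T$, then with probability at least $1-T^{-\ln^3T}$,
\begin{equation}\label{eq:rip}
\frac1\nu\sum_{j=1}^\nu\Big|\sum_{k=0}^{T-1}\lambda_ke^{2\pi\ii k\theta_j}\Big|^2\le2\|\lambda\|^2
\end{equation}
for all $\lambda$ with at most $s$ nonzero entries.

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, let $n$ be even with $\ln^6N\le n\le N^{1/6}$, and let $\mathcal P_1$ be built from a random oscillator bank with $p=n$. With probability at least $1-N^{-1/2}$, the plant is stable and controllable, and
\begin{enumerate}
\item[(i)] $\Spb$ has size at most $N(n+3)$ and satisfies
\[
\vrad(\Spb)\ge\tfrac1{15}\sqrt{n/\ln N};
\]
\item[(ii)] every nonempty $\Ss\subseteq\V$ of size at most $N/n^6$, and in particular every such safe set, satisfies
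\[
\vrad(\Ss)\le C\ln^{5/2}N.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\|A\|=\rho<1$. Almost surely the eigenvalues of $A$ are distinct, and $B$ excites every mode, so the plant is controllable. The set $\Spb$ is described by $n+2$ interval constraints per stage and $n$ constraints for the terminal ball. Together with Proposition~\ref{prop:sandwich}, this proves (i).

For (ii), take $s:=\lfloor\nu/(C_0\ln^4T)\rfloor$. For large $N$, we have $s\ge p/(4C_0\ln^4N)\ge1$. Inequality \eqref{eq:rip} is exactly (A1).

In a unitary eigenbasis of $R$, the matrix $p\Gamma$ has the entries $\frac1T\sum_{k<T}e^{2\pi\ii k(\varphi-\varphi')}$, where $\varphi,\varphi'$ range over the $p$ numbers $\pm\theta_j$. The diagonal entries equal one. Off the diagonal, $\varphi-\varphi'$ is uniform modulo one, so the entry has mean square $1/T$. By Markov's inequality for the squared Frobenius norm, $\|p\Gamma-I\|\le1/2$ except with probability $4p^2/T$. Hence (A1) and (A2) both hold except with probability $T^{-\ln^3T}+4p^2/T\le N^{-1/2}$.

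Assume that they hold, and let a nonempty $\Ss\subseteq\Kout$ have size at most $N/p^6$. Since $p\ge\ln^6N$, this size is at most $T/(3p)^5$. Proposition~\ref{prop:width} applied to $\Ss/11$, followed by \eqref{eq:urysohn}, gives
\begin{equation}\label{eq:key}
\vrad(\Ss)\le528\sqrt{p\ln T/s}\le C\ln^{5/2}N
\end{equation}
with $C=1056\sqrt{C_0}$. As $\V\subseteq\Kout$, this proves (ii).
\end{proof}

The theorem applies directly to a uniform error bound of the kind assumed in \cite[Assumption~1]{didier22}. For a linear plant $\hpb$ is convex, and an input-convex network is the natural regressor because it keeps the one-step filter problem convex.

\begin{corollary}\label{cor:icnn}
Suppose that the conclusions of Theorem~\ref{thm:main} hold and that $n>(15C)^2\ln^6N$. Then every input-convex network $\hat h$ with $|\hat h-\hpb|\le1/2$ on $\X$ has more than $N/n^6-n-2$ neurons, regardless of its depth and weights.
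\end{corollary}
\begin{proof}
The set $\Ss=\{x\in\X\mid\hat h(x)\le1/2\}$ satisfies $\Spb\subseteq\Ss\subseteq\V$. By (i), its volume radius exceeds $C\ln^{5/2}N$. If $\hat h$ has $r$ neurons, then $\Ss$ has size at most $r+n+2$. Now apply (ii).
\end{proof}

In particular, $O(\ln^6N)$ states already force $N/\ln^{O(1)}N$ neurons.

\begin{remark}
Both exponents in Theorem~\ref{thm:main} are optimal. By (i), the size threshold cannot grow faster than linearly in $N$, up to powers of $n$. The loss relative to $\Spb$ is $\Omega(\sqrt n/\ln^3N)$. Conversely, whenever $\Spb$ is a symmetric convex body, John's theorem \cite{artstein15} gives an ellipsoid $\mathcal E$ with $\mathcal E\subseteq\Spb\subseteq\sqrt n\,\mathcal E$. This is a subset of $\V$ of size $n$ that loses at most $\sqrt n$.
\end{remark}

\begin{remark}\label{rem:xc}
For $p$ a large constant multiple of $\ln^6N$, \eqref{eq:key} shows that $\Kout$ is a polytope with at most $N$ facets, dimension $O(\ln^6N)$ and extension complexity at least $N/\ln^{O(1)}N$. In the closest result known to us \cite{balla23}, which improves on \cite{kwan20}, the dimension and the factor lost against $N$ are both $\exp(O(\sqrt{\ln N\ln\ln N}))$.
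\end{remark}

\section{GENERAL FILTER ARCHITECTURES}
Theorem~\ref{thm:main} leaves two ways out. A filter may use memory instead of a fixed safe set, or it may use a non-convex network, as in \cite{didier22}. We treat these in turn.

\subsection{Filters with memory}
The actuator of $\mathcal P_1$ moves the state slowly, so a filter with memory might spread its work over many steps. We now build a plant in which the whole decision falls in one step.

Given a generator, let $J:=\lceil p^2\log_2N\rceil$ and let $q_1,\dots,q_J$ be the first $J$ primes. The plant $\mathcal P_2$ has inputs $u=(u',u'')\in\U:=[0,p]^{2p}$, with net input $Du:=u'-u''\in\R^p$. Its states are a scalar $\beta$ and vectors $z_{i,a}\in\R^p$, for $i\le J$ and $a\in\mathbb Z/q_i\mathbb Z$, with
\begin{align*}
z_{i,a}^+&=\rho Rz_{i,a-1}+\begin{cases}Du&\text{if }a=0,\\0&\text{otherwise,}\end{cases}\\
\beta^+&=\rho\beta+\mathbf 1^\top u .
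\end{align*}
The state constraints are $|c^\top z_{i,a}|\le1$, $\|z_{i,a}\|_\infty\le p$ and $|\beta|\le p^2$. The last one is a slowly recovering budget on actuator use. Since $q_J=O(J\ln J)$, the plant has $n=O(p^5\ln^3N)$ states. For $w\in\R^p$, let $u(w)$ be the pair formed by the positive and negative parts of $w$, so that $Du(w)=w$.

\begin{proposition}\label{prop:sandwich2}
For $\mathcal P_2$, if $w\in\Kin$, then $u(w)\in\U$ and $Bu(w)\in\Spb$. If $u\in\U$ and $Bu\in\V$, then $Du\in\Kout$.
\end{proposition}
\begin{proof}
Let $w\in\Kin$, so that $\|w\|_\infty\le p/2$ and $\|w\|_1\le p^2/2$. Apply zero inputs from $x_0=Bu(w)$. At step $k$, each $z_{i,a}$ equals $0$ or $(\rho R)^kw$, and $0\le\beta\le p^2/2$. Thus $x_k\in\X/2$ for $k<N$. Moreover, $\|x_N\|\le\sqrt{J+1}\,p^2/(2N)\le1/2$.

Conversely, let $x_0=Bu_0\in\V$, and let $u_1,u_2,\dots$ be subsequent inputs that keep the state in $2\X$. Fix $k<T$. At step $k$,
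\[
z_{i,k\bmod q_i}=(\rho R)^kDu_0+\sum_{1\le j\le k,\ q_i\mid j}(\rho R)^{k-j}Du_j ,
\]
and $\beta=\sum_{j\le k}\rho^{k-j}\mathbf 1^\top u_j\le2p^2$. We have $\|Du_j\|\le\mathbf 1^\top u_j$, and each $j$ with $1\le j<N$ has at most $\log_2N$ prime divisors. Multiplying by $c^\top$ and averaging over $i$ gives
\[
\rho^k|\ip{v_k}{Du_0}|\le2+2p^2(\log_2N)/J\le4 .
\]
Hence $Du_0\in\Kout$.
\end{proof}

Consider any deterministic filter at a time when $x=0$. Whatever it has stored or precomputed, there is a set $\mathcal A\subseteq\U$ of proposed inputs that it passes unchanged. If the filter is safe, then $B\mathcal A\subseteq\V$. If it minimizes the deviation from the proposed input subject to a convex program, then $\mathcal A$ is the set described by that program. For the exact one-step PCBF filter of \cite{didier22}, this set is $\mathcal A_{\mathrm{PB}}:=\{u\in\U\mid Bu\in\Spb\}$.

\begin{theorem}\label{thm:memory}
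Let $N\ge N_0$, let $p$ be even with $\ln^6N\le p\le N^{1/6}$, and let $\mathcal P_2$ be built from a random oscillator bank. Then $\vrad(D\mathcal A_{\mathrm{PB}})\ge\frac1{15}\sqrt{p/\ln N}$. With probability at least $1-N^{-1/2}$, every nonempty $\mathcal A\subseteq\U$ of size at most $N/p^6$ with $B\mathcal A\subseteq\V$ satisfies $\vrad(D\mathcal A)\le C\ln^{5/2}N$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:sandwich2}, $\Kin\subseteq D\mathcal A_{\mathrm{PB}}$ and $D\mathcal A\subseteq\Kout$. Apply Proposition~\ref{prop:sandwich} to the first inclusion and \eqref{eq:key} to the second.
\end{proof}

\subsection{Non-convex networks}
A network of any architecture, evaluated in finite precision and compared with a threshold, is a Boolean circuit. Superpolynomial lower bounds for such circuits are out of reach of current methods, so the results here are conditional. They also measure permissiveness by inclusion rather than by volume.

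\begin{definition}[Permissive test]
Let $\alpha\ge1$. An $\alpha$-permissive test for $\mathcal P_1$ is a Boolean circuit that accepts $x$ if $\alpha x\in\Spb$ and rejects $x$ if $x\notin\V$. For $\mathcal P_2$, it accepts $u\in\U$ if $\alpha Bu\in\Spb$ and rejects $u\in\U$ if $Bu\notin\V$. Entries are given in binary, with $p$ digits before and after the point. The circuit may depend arbitrarily on the plant.
\end{definition}

The non-uniform strong exponential time hypothesis (SETH) states that for every $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT on $t$ variables has no circuits of size $O(2^{(1-\delta)t})$. We use two published results.

\emph{Universal Max-3-Lin} \cite{austrin21}. For every $\eta>0$, there is a polynomial-time reduction from SAT to systems of three-variable linear equations modulo $2$ whose left-hand sides depend only on the input length. If the input is satisfiable, a fraction $1-\eta/2$ of the equations can be satisfied. Otherwise, no assignment satisfies a fraction above $(1+\eta)/2$.

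\emph{Sparsification} \cite{impagliazzo01}. For all $\kappa$ and $\eta>0$, a $\kappa$-CNF formula on $t$ variables can be written, in time $2^{\eta t}t^{O(1)}$, as a disjunction of at most $2^{\eta t}$ $\kappa$-CNF formulas with $O(t)$ clauses each.

\begin{theorem}\label{thm:circuit}
The following statements hold for both $\mathcal P_1$ and $\mathcal P_2$.
\begin{enumerate}
\item[(a)] Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and let $0<\epsilon<1/2$. There is a sequence of oscillator banks with $\ln N\le p^\epsilon$ whose plants have no $p^{1/2-\epsilon}$-permissive tests with $p^{O(1)}$ gates.
\item[(b)] Assume non-uniform SETH. There is a sequence of generators with $p=N^{o(1)}$ such that, for all constants $\alpha\ge1$ and $0<\delta<1$, their plants have no $\alpha$-permissive tests with $O(N^{1-\delta})$ gates.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $w$ with $\|w\|\le p/2$, query the test at $x=w$ for $\mathcal P_1$, or at $u(w)$ for $\mathcal P_2$. By Propositions~\ref{prop:sandwich} and~\ref{prop:sandwich2}, it accepts if $\alpha w\in\Kin$ and rejects if $w\notin\Kout$. In both parts, the generator depends only on the input length, which we take to be large, and the formula is encoded in $w$.

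\emph{Part (a).} Fix an integer $d>2/\epsilon$. Apply the reduction of \cite{austrin21} with a constant $\eta\le1/4$ chosen below. Repeating equations and adding unused variables, we may assume that the number $\mu$ of equations is at least the input length and that there are $t=3\mu$ variables. In $\pm1$ notation, the fraction of satisfied equations minus the fraction of violated ones is
\[
f_b(\zeta)=\frac1\mu\sum_{l=1}^\mu b_l\prod_{i\in I_l}\zeta_i .
\]
Only $b\in\{\pm1\}^\mu$ depends on the formula. After cancelling repeated variables, $|I_l|\in\{1,3\}$.

Suppose the formula is unsatisfiable. Since $f_b$ is odd and multilinear, $|f_b|\le\eta$ on $[-1,1]^t$. A univariate cubic bounded by one on $[-1,1]$ is bounded by an absolute constant $C_1$ on the complex disc of radius two. Applied to $\tau\mapsto f_b(\tau y)$, this gives $|f_b|\le C_1\eta$ on $[-2,2]^t$. Applied to $\tau\mapsto f_b(\operatorname{Re}\zeta+\tau\operatorname{Im}\zeta)$ at $\tau=\ii$, it gives $|f_b(\zeta)|\le C_1^2\eta$ whenever all $|\zeta_i|=1$. Choose $\eta$ such that $C_1^2\eta\le2^{-d}$.

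Let $N=128^{2t}$, so that $T\ge128^t$, and put $\zeta_i(k)=\exp(2\pi\ii k/128^i)$. Suppose the formula is satisfiable. Encode a good assignment by the number $k<128^t$ whose $i$-th lowest digit in base $128$ is $0$ for the value $+1$ and $64$ for the value $-1$. Each $\zeta_i(k)$ is then within $2\pi/128$ of that value. Hence $|f_b(\zeta(k))|\ge1-\eta-6\pi/128\ge1/2$.

Let $\ell$ be the least integer with $2^\ell>4\ln(2^{\mu+2}N)$, so that $2^\ell=\Theta(\mu)$, and let $\nu=4^{(d+1)\ell}$. The power $f_b(\zeta(k))^\ell$ is an average over $\ell$-tuples of equations. Each term has the form $\sigma e^{2\pi\ii k\theta}$, where $\sigma$ is a product of $\ell$ entries of $b$ and $\theta$ does not depend on $b$. Sample $\nu$ tuples independently and let
\[
F_b(k):=\frac1\nu\sum_{j=1}^\nu\sigma_je^{2\pi\ii k\theta_j}.
\]
By Hoeffding's inequality for the real and imaginary parts, the bound
\[
|F_b(k)-f_b(\zeta(k))^\ell|\le2^{-d\ell}
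\]
fails for given $b$ and $k$ with probability at most $4\exp(-4^\ell/4)$. By the choice of $\ell$, some sample satisfies it for all $b\in\{\pm1\}^\mu$ and all $k<N$. Fix this sample and use its frequencies for the oscillator bank. Then $p=2\nu=\mu^{O(1)}\le N^{1/6}$ and $\ln N\le2^\ell\le p^\epsilon$.

Query the test at $w=2^{\ell+6}\nu^{-1/2}(\sigma_1,\dots,\sigma_\nu)$ and at $-\ii w$. Both vectors have norm $2^{\ell+6}$. By \eqref{eq:bank}, their inner products with $v_k$ are the real and imaginary parts of $2^{\ell+6}F_b(k)$.

In the satisfiable case, $|F_b(k)|\ge2^{-\ell-1}$ for some $k<T$. As $32/\sqrt2>11$, one query lies outside $\Kout$. In the unsatisfiable case, $|F_b(k)|\le2^{1-d\ell}$ for all $k<N$. Both queries then lie in $\Kin/\alpha_0$, where
\[
\alpha_0=2^{(d-1)\ell-8}=2^{-8}\nu^{\frac12-\frac1{d+1}}\ge p^{1/2-\epsilon}.
\]
Tests with $p^{O(1)}$ gates would therefore give polynomial-size circuits for SAT.

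\emph{Part (b).} Given $t$, let $\ell=\lceil t^{1/4}\rceil$. By the prime number theorem, we can choose $\lceil t/\ell\rceil$ distinct primes between $2^\ell$ and $2^{\ell+1}$. Let $N$ be the least horizon for which $T$ is at least their product. Then $N=2^{t+o(t)}$.

Divide the $t$ Boolean variables into blocks of length at most $\ell$, one for each prime. Associate with time $k$ the assignment in which each block takes the lowest bits of the residue of $k$ modulo its prime. By the Chinese remainder theorem, every assignment occurs at some $k<T$.

Let $P=4^{\lceil t^{0.9}\rceil}$. Let $R$ be the direct sum of the cyclic shifts of lengths $1,\dots,P$, and let $c$ have one entry $P^{-1/2}$ in each summand and zeros elsewhere. Then $p=P(P+1)/2=N^{o(1)}$. With suitable indexing,
\[
\ip{v_k}w=P^{-1/2}\sum_{j=1}^Pw_{j,\,k\bmod j}.
\]

Suppose that tests with $O(N^{1-\delta})$ gates exist. We may increase $\alpha$ to a power of two. Fix $\kappa$, and consider a $\kappa$-CNF formula with at most $\mu=O(t)$ clauses, where $\mu$ is a power of two. Let $Z(k)$ count the clauses violated at time $k$. With the Chebyshev polynomial $\mathsf T_d$ of degree $d=\lceil\sqrt{22\alpha\mu}\rceil=O(\sqrt t)$, put
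\[
\chi(k):=\frac1{2\alpha}\mathsf T_d\Big(1+\frac{1-Z(k)}\mu\Big).
\]
If $Z(k)\ge1$, the argument lies in $[0,1]$ and $|\chi(k)|\le1/(2\alpha)$. If $Z(k)=0$, then $\chi(k)\ge(1+d^2/\mu)/(2\alpha)>11$.

Expand $\chi$ into products of at most $d$ clause indicators. There are at most $(\mu+1)^d$ products. Their coefficients are dyadic with $O(d\ln\mu)$ digits, and their absolute values add up to at most $9^d$. Each product depends on at most $\kappa d$ residues of $k$, so it has a period of at most $2^{(\ell+1)\kappa d}=2^{O(t^{3/4})}\le P$. Hence $\chi(k)=\ip{v_k}w$ for a vector $w$ that can be computed in time $2^{o(t)}$ and satisfies $\alpha\|w\|\le\alpha\sqrt{pP}\,9^d\le p/2$.

If the formula is unsatisfiable, then $\alpha w\in\Kin$. If it is satisfiable, then $w\notin\Kout$. Sparse formulas can thus be decided with $2^{(1-\delta)t+o(t)}$ gates. Sparsification with a small $\eta$, depending only on $\delta$, then gives circuits of size $O(2^{(1-\delta/2)t})$ for $\kappa$-SAT, for every $\kappa$. This contradicts non-uniform SETH.
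\end{proof}

\section{CONCLUSION}
Replacing a predictive barrier function by an explicit one removes the horizon from the filter problem, but in general not from its size. For typical lightly damped oscillator banks in the range of Theorem~\ref{thm:main}, every safe set of size at most $N/n^6$ has, up to logarithmic factors, no more volume radius than the terminal ball. Prediction gains almost $\sqrt n$. A plant with one-sided actuators extends this to convex filters with memory, and standard complexity assumptions give worst-case counterparts for non-convex networks.

The results are asymptotic, and the plants have settling times comparable to the horizon. They do not conflict with the speedups reported in \cite{didier22} for a four-state vehicle. Two questions remain open: whether Theorem~\ref{thm:main} extends to semidefinite constraints with large blocks, and whether, under a standard assumption, non-convex networks need size $N^{1-o(1)}$ even when a loss of $n^{1/2-\epsilon}$ is allowed.

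\end{document}
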